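# Initial-value problems that find the global optimum of a non-linear program, and the number of states they need

Claude

*Autonomous unpublished manuscript*

**Abstract** The dynamic method replaces a Non-linear Programming (NLP) problem by the Initial-value Problem (IVP) of a Dynamic Optimization Equation (DOE). Known DOEs reach stationary points, and only under assumptions on the infeasible region. We prove that every family of polynomial programs in $n\ge2$ variables has an autonomous DOE of dimension $n$, given by one rational formula in the variables and the data, for which a *global* optimum is exponentially stable and attracts almost every initial guess. This holds for generic data whenever an optimum exists, with no convexity, connectedness or constraint qualification. A polynomial formula gives asymptotic stability in dimension $n$ and exponential stability in dimension $n+1$. We also prove that these results are sharp. An exponentially convergent polynomial DOE of degree $D$ with $a$ auxiliary states, for linear programs with $r$ inequalities, must satisfy $a\log_2(2D)\ge r-2n$. Finally, for generic smooth problems with a bounded feasible region, we give an explicit DOE with $n+1$ states that reaches a feasible local minimizer from almost every initial state.

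**Keywords** Non-linear programming; Global optimization; Dynamic optimization equation; Almost global stability; Lower bound

**Subject classification codes** 90C30; 90C26; 34D23; 14P10

## 1. Introduction

A DOE is a formula into which the data of an NLP are substituted. We therefore study NLPs in families.

***Problem 1:*** Given the data $c\in\mathbb R^N$, find a global minimizer $\hat\theta\in\mathbb R^n$ of

$$J=f(\theta;c)\quad\text{subject to}\quad g(\theta;c)\le0,\quad h(\theta;c)=0. \tag{1}$$

Here $g$ has $r$ components and $h$ has $s$ components. Except in Section 5, $f,g,h$ are polynomials in $(\theta,c)$. For instance, $c$ may list all coefficients of a program of given degree.

Tanabe [1] and Yamashita [2] developed differential equations for problems with equality constraints. Inequalities were later included through squared slack variables [3] or through a metric on the feasible region [4, 5]. Zhang, Liao, Kong and He [6] set a more demanding goal: a DOE with only the $n$ original variables as states, whose solution tends to the optimum from any initial guess. Their equation switches between active sets. Their convergence theorem assumes that a quadratic sub-problem is always solvable with bounded multipliers, and it yields the Karush-Kuhn-Tucker (KKT) conditions.

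Later results are of the same kind. Muehlebach and Jordan [7] obtain stationary points when the Mangasarian-Fromovitz condition holds throughout $\mathbb R^n$. Allibhoy and Cortés [8] obtain a KKT point of a regular analytic problem from starting points in the domain of their flow. None of these equations distinguishes a global minimizer from a local one.

The analogous question for equations is classical. The global Newton flow of Branin [9] and Smale [10] finds a zero under a boundary condition, from almost every boundary point. Smale [11] asked whether one rational iteration can find a root of almost every complex polynomial from almost every start. McMullen [12] proved that this is impossible from degree four on, while Shub and Smale [13] showed that it is possible if conjugation is allowed. We know of no corresponding result, positive or negative, for global optimization over the reals.

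We determine how far the goal of [6] can be met.

i) For $n\ge2$, a rational DOE of dimension $n$ finds the global optimum at an exponential rate. A polynomial DOE of dimension $n$ finds it as well (Theorem 3.1).

ii) With one auxiliary state, a polynomial DOE finds it at an exponential rate (Theorem 3.2).

iii) This auxiliary state cannot be removed, even for linear programs. If the degree is bounded, the number of states must grow linearly with the number of inequalities (Theorem 4.1). Also, for polynomial DOEs the null set of exceptional initial states cannot be removed (Proposition 4.2).

iv) For generic smooth data, an explicit DOE with $n+1$ states finds a local minimizer with no assumption on the infeasible region (Theorem 5.1).

The formulas in i) and ii) are obtained once for the whole family by elimination, and they may be very large. We make no claim of efficiency.

Section 2 gives the preliminaries. Section 3 constructs the DOEs for the global optimum, and Section 4 proves the lower bounds. Section 5 treats smooth problems. Examples and final remarks follow in Sections 6 and 7.

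## 2. Preliminaries

### *2.1. DOEs that solve a family*

Let $\mathbb D_s$ be the set of data for which (1) has an optimal solution. A statement holds for *generic* $c$ if it holds outside the zero set of some nonzero polynomial. The set $\mathbb D_s$ is semialgebraic. We assume that it has interior points, since otherwise the statements below are empty. A dot denotes the derivative with respect to the virtual time $\tau$.

**Definition 2.1:** A DOE with $a$ auxiliary states is an equation

$$\dot z=V(z;c),\qquad z=(\theta,\xi)\in\mathbb R^n\times\mathbb R^a. \tag{2}$$

It is *polynomial* if $V$ is polynomial in $(z,c)$, and its *degree* is then its degree in $z$. It is *rational* if $V$ is rational in $(z,c)$ and, for generic $c\in\mathbb D_s$, extends to a locally Lipschitz field on $\mathbb R^{n+a}$.

**Definition 2.2:** The DOE *solves* Problem 1 if, for generic $c\in\mathbb D_s$, there is a finite set of asymptotically stable equilibria such that

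i) the $\theta$-part of each of them is a global minimizer;

ii) almost every initial state lies in the basin of one of them.

It solves Problem 1 *exponentially* if these equilibria are exponentially stable.

Basins are open, so the successful initial states form an open dense set of full measure. This is the continuous-time form of Smale's general convergence [11].

### *2.2. Volume expansion*

The following is a version of Rantzer's dual Lyapunov theorem [14]. We write $\mathbb T^n=\mathbb R^n/\mathbb Z^n$.

**Lemma 2.1:** *Let $X$ be $\mathbb R^2$ or $\mathbb T^n\times\mathbb R$, and let $Z\subset X$ be finite. Let $w$ be a $C^1$ field on $X\setminus Z$ with $\operatorname{div}w>0$, all of whose forward trajectories are bounded. Then almost every forward trajectory converges to a point of $Z$.*

***Proof:*** Put $d=\operatorname{div}w$. Let $\Phi_t$ be the flow on $X\setminus Z$ and $T(z)$ its forward lifetime. For a bounded open set $B$, the substitution $y=\Phi_tz$ and Liouville's formula give

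$$\int d(z)\int_0^{T(z)}1_B(\Phi_tz)\,\mathrm dt\,\mathrm dz=\int_B\int d(\Phi_{-t}y)\,e^{-\int_0^td(\Phi_{-u}y)\mathrm du}\,\mathrm dt\,\mathrm dy\le\operatorname{vol}B .$$

On the right, $t$ runs over the backward lifetime of $y$, and the inner integral is at most one. Exhaust $X$ by countably many sets $B$. Almost every trajectory spends finite time in each of them, so $T(z)<\infty$. Such a trajectory eventually leaves every compact subset of $X\setminus Z$. Being bounded and connected, it converges to a point of $Z$. □

Multiplying a field by a smooth function that is positive off $Z$ does not change its oriented orbits off $Z$. We use this fact freely.

### *2.3. Real algebra*

We use the Tarski-Seidenberg theorem, semialgebraic choice, and two standard results [15, Chapters 4 and 12]. Put $\mathbb K=\mathbb R(c)$.

**Lemma 2.2** (univariate representation)**:** *Let $W\subset\mathbb C^m\times\mathbb C^N$ be a constructible set defined over $\mathbb R$, whose fibre $W_c$ is finite for generic $c$. There are a nonzero real linear form $\lambda$, a monic $p\in\mathbb K[x]$ and $R\in\mathbb K[x]^m$, with $\deg R<\deg p$, such that for generic $c$ the roots of $p$ are simple and $R$ maps them bijectively onto $W_c$, with inverse $\lambda$.*

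This is the usual statement over the field $\mathbb K$, specialized at generic $c$. Real roots correspond to real points.

**Lemma 2.3** (Hermite)**:** *Let $p$ be a real monic polynomial with $k$ simple roots $\alpha$, and let $q$ be a real polynomial. The entries of the symmetric matrix $\big(\sum_\alpha q(\alpha)\alpha^{i+j}\big)_{0\le i,j<k}$ are polynomials in the coefficients of $p$ and $q$. Its signature is $\sum_{\alpha\in\mathbb R}\operatorname{sgn}q(\alpha)$.*

### *2.4. Motivation*

Consider the constraint $h=\theta_1^3-3\theta_1+18+\theta_2^2=0$. The function $|h|$ has a strict local minimum at the infeasible point $(1,0)$. Any DOE that never increases $|h|$, including that of [6], is trapped near this point.

We therefore organize the dynamics by flux. A field with positive divergence has no attractor away from its singular points. We place singular points at all algebraic candidates for the optimum. The net flux into each of them is a sum of winding numbers, and hence a sum of signs of polynomials. Such sums can express the statement "this candidate is the best one". A rotation around each candidate then ensures that its stability depends only on the net flux.

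## 3. DOE for the global optimum

### *3.1. Selection of a real root in the plane*

Let $p$ be a real polynomial of degree $k\ge1$ with simple roots. Let $b_1,\dots,b_L$ be real polynomials of degree less than $k$ that do not vanish at any real root of $p$. Put $Z=\{(\alpha,0):\alpha\in\mathbb R,\ p(\alpha)=0\}$, and define the *charge* of a real root by

$$\nu(\alpha)=\sum_{l=1}^L\operatorname{sgn}\big(p'(\alpha)b_l(\alpha)\big). \tag{3}$$

For $\kappa\in\{0,1\}$, define on $\mathbb R^2\setminus Z$

$$\Psi=\sum_{l=1}^L\arg\big(p(x)+\mathrm i\,y\,b_l(x)\big)+\frac{x^2+y^2}{2}-\frac\kappa2\ln\big(p(x)^2+y^2\big),$$

$$w=(-\Psi_y,\Psi_x)+\frac{(x,y)}{1+x^2+y^2}. \tag{4}$$

The function $\Psi$ is multivalued, but $w$ is rational, because

$$\nabla\arg(p+\mathrm iyb)=\frac{\big(y(pb'-p'b),\ pb\big)}{p^2+y^2b^2}. \tag{5}$$

For $b=p'$, the map $(p,yp')$ is Picard's device for counting real roots by a winding number [16].

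**Lemma 3.1:** *Suppose that all charges are nonnegative and at least one is positive.*

*i) Every forward trajectory of $w$ is bounded, and almost every one converges to a point of $Z$.*

*ii) Let $\kappa=1$. The field $v=(p^2+y^2)w$, extended by zero on $Z$, is locally Lipschitz. Each point of positive charge is exponentially stable for $v$. No trajectory starting outside $Z$ converges to a point of charge zero.*

***Proof:*** Associate with $w$ the one-form

$$\omega=w_2\,\mathrm dx-w_1\,\mathrm dy=\mathrm d\Psi-\beta,\qquad\beta=\frac{x\,\mathrm dy-y\,\mathrm dx}{1+x^2+y^2}.$$

We have $\operatorname{div}w=2(1+x^2+y^2)^{-2}>0$ and $\mathrm d\beta=(\operatorname{div}w)\,\mathrm dx\wedge\mathrm dy$.

Let $(\rho,\phi)$ be radial and angular coordinates on an annulus, with $\mathrm dx\wedge\mathrm dy=A\,\mathrm d\rho\wedge\mathrm d\phi$ and $A>0$. If $(\dot\rho,\dot\phi)$ are the components of $w$, then $\omega=A(\dot\phi\,\mathrm d\rho-\dot\rho\,\mathrm d\phi)$. Suppose that $\omega=\mathrm dE+\mu\,\mathrm d\phi$ with $E$ single-valued. Then $A\dot\phi=E_\rho$, and the identity $\omega(w)=0$ gives

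$$\dot E=-\mu E_\rho/A\quad\text{along }w. \tag{6}$$

We apply (6) first near infinity and then near each root.

i) Use ordinary polar coordinates, so that $A=\rho$. The zeros of $p+\mathrm iyb_l$ are the points of $Z$, and their indices are $\operatorname{sgn}(p'b_l)(\alpha)$. For large $\rho$, the sum of the arguments is therefore $\bar\nu\phi+\psi$, where $\bar\nu=\sum_\alpha\nu(\alpha)\ge1$ and $\psi$ is single-valued. Thus (6) holds with

$$E=\psi+\frac{\rho^2}2-\frac\kappa2\ln(p^2+y^2),\qquad\mu=\bar\nu-\frac{\rho^2}{1+\rho^2}>0 .$$

For large $\rho$, the denominators $p^2+y^2b_l^2$ and $p^2+y^2$ are bounded away from zero. Indeed, if $x$ is near a real root, then $|y|$ is large and $|b_l|$ is bounded below. Otherwise $|p|$ is bounded below. Hence each denominator is at least a constant times $1+p^2$. Now

$$\rho\,\partial_\rho\arg(p+\mathrm iyb_l)=\frac{y\,[pb_l+x(pb_l'-p'b_l)]}{p^2+y^2b_l^2},\qquad\frac\rho2\,\partial_\rho\ln(p^2+y^2)=\frac{xpp'+y^2}{p^2+y^2}.$$

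The bracket and $xpp'$ have degree at most $2k$, so they are $O(1+p^2)$. The two expressions are thus $O(\rho)$ and $O(1)$. It follows that $E_\rho=\rho+O(1)$.

Consequently $E\to+\infty$ as $\rho\to\infty$, and $\dot E<0$ for large $\rho$. All forward trajectories are bounded, and Lemma 2.1 proves i).

ii) Fix a real root $\alpha$ and put $\epsilon=\operatorname{sgn}p'(\alpha)$. Near $(\alpha,0)$ define coordinates by $(\epsilon p(x),y)=\rho(\cos\phi,\sin\phi)$. Then $A=\rho/|p'(x)|$, and $\rho$ is comparable to the distance from $(\alpha,0)$. The denominators $p^2+y^2b_l^2$ and $p^2+y^2$ are comparable to $\rho^2$, so $w=O(\rho^{-1})$ and $Dw=O(\rho^{-2})$. Hence $v=\rho^2w$ tends to zero and has a bounded derivative. It is locally Lipschitz.

Below, "smooth" means smooth in $(\rho,\phi)$ up to and including $\rho=0$. We have

$$p+\mathrm iyb_l=\rho\,\big(\epsilon\cos\phi+\mathrm i\,b_l(x)\sin\phi\big).$$

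The last factor is smooth and nonzero, with winding number $\operatorname{sgn}(p'b_l)(\alpha)$. So the sum of the arguments is $\nu(\alpha)\phi$ plus a smooth single-valued function.

Write $\beta=\beta_1\mathrm d\rho+\beta_2\mathrm d\phi$ and put $B=\int_0^\rho\beta_1\,\mathrm d\rho$. Then $\beta=\mathrm dB+\delta\,\mathrm d\phi$, where $\delta=\beta_2-B_\phi$. This function vanishes at $\rho=0$ and satisfies $\delta_\rho=A\operatorname{div}w$. Therefore $0<\delta=O(\rho^2)$ for small $\rho>0$.

Thus (6) holds with $\mu=\nu(\alpha)-\delta$ and with $E$ equal to $-\ln\rho$ plus a smooth function. Multiplying (6) by $\rho^2$, we obtain

$$\dot E=\big(\nu(\alpha)-\delta\big)\,|p'(\alpha)|\,\big(1+O(\rho)\big)\quad\text{along }v. \tag{7}$$

If $\nu(\alpha)>0$, then $\dot E\ge c_0>0$ for small $\rho$. Since $|E+\ln\rho|\le C$, we get $\rho(\tau)\le e^{2C}\rho(0)e^{-c_0\tau}$ whenever $\rho(0)$ is small. This is exponential stability.

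If $\nu(\alpha)=0$, then $\dot E<0$ for small $\rho>0$. Convergence to $(\alpha,0)$ would require $E\to+\infty$, which is impossible. □

### *3.2. DOE of dimension $n$*

We next express global optimality by signs.

**Lemma 3.2:** *There are $\lambda$, $p$ and $R\in\mathbb K[x]^n$ as in Lemma 2.2, polynomials $q_1,\dots,q_e\in\mathbb K[x]$, and a set $\Sigma\subset\{-1,1\}^e$ with the following properties for generic $c\in\mathbb D_s$. No $q_i$ vanishes at a root of $p$. Exactly one real root $\hat\alpha$ satisfies $(\operatorname{sgn}q_i(\hat\alpha))_i\in\Sigma$. The point $R(\hat\alpha)$ is a global minimizer.*

***Proof:*** Choose a semialgebraic map $\hat\theta$ on $\mathbb D_s$ that selects a global minimizer. Its graph has dimension $N$, so the complex Zariski closure $W$ of the graph has finite generic fibres. Lemma 2.2 gives $\lambda,p,R$. For generic $c\in\mathbb D_s$, the number $\hat\alpha=\lambda(\hat\theta(c))$ is a root of $p$, and $R(\hat\alpha)=\hat\theta(c)$.

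The set $\{(\lambda(\hat\theta(c)),c):c\in\mathbb D_s\}$ is semialgebraic. Membership in it is determined by the signs of finitely many nonzero polynomials $u_j(x;c)$. Put $\tilde u_j=p/\gcd(p,u_j)$ in $\mathbb K[x]$. Since $p$ is square-free, for generic $c$ exactly one of $u_j,\tilde u_j$ vanishes at each root. Hence $u_j\pm\tilde u_j$ do not vanish at any root, and at a real root

$$\operatorname{sgn}(u_j+\tilde u_j)+\operatorname{sgn}(u_j-\tilde u_j)=2\operatorname{sgn}u_j .$$

Let the $q_i$ be the polynomials $u_j\pm\tilde u_j$, and let $\Sigma$ consist of the sign vectors that encode membership. □

**Theorem 3.1:** *Let $n\ge2$. For every family of polynomial programs there is a rational DOE without auxiliary states that solves Problem 1 exponentially. There is also a polynomial DOE without auxiliary states that solves Problem 1.*

***Proof:*** Take the objects of Lemma 3.2. For $\sigma\in\Sigma$ and $I\subset\{1,\dots,e\}$, let $b_{\sigma,I}$ be the remainder of $p'\prod_{i\in I}\sigma_iq_i$ modulo $p$. Use these polynomials as the $b_l$. By the usual expansion of the signature of a Pfister form,

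$$\nu(\alpha)=\sum_{\sigma\in\Sigma}\prod_{i=1}^e\big(1+\sigma_i\operatorname{sgn}q_i(\alpha)\big)=\begin{cases}2^e,&\alpha=\hat\alpha,\\0,&\text{otherwise.}\end{cases} \tag{8}$$

By Lemma 3.1 with $\kappa=1$, the point $(\hat\alpha,0)$ is exponentially stable for $v$ and attracts almost every point of the plane.

After a constant linear change of variables we may assume $\lambda(\theta)=\theta_1$. Put

$$x=\theta_1,\qquad y=\theta_2-R_2(\theta_1),\qquad\eta_j=\theta_j-R_j(\theta_1)\quad(3\le j\le n).$$

This map and its inverse are polynomial, with coefficients in $\mathbb K$. It sends $R(\hat\alpha)$ to $(\hat\alpha,0,\dots,0)$. The equation

$$(\dot x,\dot y)=v(x,y),\qquad\dot\eta=-\eta, \tag{9}$$

written in the variables $\theta$, is the required rational DOE.

For the second claim, multiply $v$ by $(1+x^2+y^2)\prod_l(p^2+y^2b_l^2)$, which is positive off $Z$. The result is polynomial in $(x,y)$ and has the same oriented orbits. Hence $(\hat\alpha,0)$ remains asymptotically stable, with the same basin. Form (9) with this field and return to the variables $\theta$. Finally, multiply by the square of a common denominator of the coefficients in $\mathbb K$. For generic $c$, this only rescales time. □

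### *3.3. DOE with one auxiliary state*

Take $\kappa=0$, $L=1$ and $b_1=p'$, so that every real root has charge one. Put $Q=p^2+y^2p'^2$. Multiplying (4) by $(1+x^2+y^2)Q$ gives the polynomial field

$$v_0=(1+x^2+y^2)\begin{bmatrix}-pp'-Qy\\ y(pp''-p'^2)+Qx\end{bmatrix}+Q\begin{bmatrix}x\\y\end{bmatrix}. \tag{10}$$

Its Jacobian at $(\alpha,0)\in Z$ is $-(1+\alpha^2)p'(\alpha)^2$ times the identity. So every real root is exponentially stable. By Lemma 3.1 i), if $p$ has a real root, then almost every trajectory converges to one.

**Proposition 3.1:** *Let $W$ be as in Lemma 2.2, with $k$ points in the generic fibre. Suppose that for generic $c\in\mathbb D_s$ the fibre has a real point, and that the first $n$ coordinates of each real point form a global minimizer. Then a polynomial DOE with one auxiliary state and degree at most $8k$ solves Problem 1 exponentially.*

***Proof:*** Take $p$ and $R$ from Lemma 2.2. Use the coordinates

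$$x=\xi,\qquad y=\theta_1-R_1(\xi),\qquad\eta_j=\theta_j-R_j(\xi)\quad(2\le j\le n),$$

and equation (9) with $v_0$ in place of $v$. Almost every trajectory tends to an exponentially stable equilibrium at which $\xi$ is a real root and $\theta=(R_1(\xi),\dots,R_n(\xi))$. Clear the denominators in $c$ as before.

The field $v_0$ has degree at most $2k+3$, and degree at most $5$ in $y$. Since $\deg R<k$, substituting for $y$ and multiplying by $R_j'$ gives degree at most $8k$. □

**Theorem 3.2:** *Let $n\ge1$. For every family of polynomial programs there is a polynomial DOE with one auxiliary state that solves Problem 1 exponentially.*

***Proof:*** With the objects of Lemma 3.2, let

$$W_c=\{(R(\alpha),\alpha,u):\ p(\alpha)=0,\ \text{and for some }\sigma\in\Sigma,\ u_i^2=\sigma_iq_i(\alpha)\text{ for all }i\}.$$

This set is finite. It has real points over $\hat\alpha$ and over no other root. Apply Proposition 3.1. □

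## 4. Lower bounds on the number of states

### *4.1. Corners*

The obstruction comes from data at which one solution can lose its optimality in many independent ways.

**Definition 4.1:** Problem 1 has a *corner of order $\ell$* if, for every nonzero polynomial $\Delta(c)$, there are a point $\theta^0$ and an affine map $\gamma:\mathbb R^\ell\to\mathbb R^N$ with $\Delta\circ\gamma\not\equiv0$ such that, for all small $t$ with nonzero entries,

i) $\gamma(t)\in\mathbb D_s$;

ii) $\theta^0$ is the only global minimizer if all $t_i>0$, and is not a global minimizer otherwise.

**Proposition 4.1:** *The following families have corners of the stated order.*

*i) Linear programs $\min u^{\mathrm T}\theta$ subject to $A\theta\le b$, with $c=(u,A,b)$ and $r>n$: $\ell=r-n$.*

*ii) Projections $\min\|\theta-u\|^2$ subject to $A\theta\le b$, with $c=(u,A,b)$: $\ell=r$.*

*iii) Unconstrained minimization of all polynomials of even degree $d\ge4$: $\ell=\binom{n+e}{n}-1$, where $e=\lfloor d/3\rfloor$.*

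***Proof:*** i) Let $B=\{1,\dots,n\}$. Consider the nonempty open set of data for which the first column of $A$ is positive, the block $A_B$ is invertible, and $-A_B^{-\mathrm T}u>0$. Such a program is feasible and bounded for every $b$. Choose data in this set with $\Delta\ne0$, and put $\theta^0=A_B^{-1}b_B$. Let $\gamma(t)$ replace $b_{n+i}$ by $A_{n+i}\theta^0+t_i$. The image of $\gamma$ contains the chosen data. The point $\theta^0$ is the unique optimum whenever it is feasible, and this gives the claim.

ii) Take the first column of $A$ positive, $\theta^0=u$ and $b=Au+t$, and argue in the same way.

iii) For $j\in\mathbb N^n$ write $\binom\theta j=\prod_i\binom{\theta_i}{j_i}$. Since $2e+2\le d$, we may put

$$f_0=(1+\|\theta\|^2)^{d/2-e-1}\sum_{|j|=e+1}\binom\theta j^2 .$$

Its leading form is positive definite, and its zeros are the $\ell+1$ grid points $k\in\mathbb N^n$ with $|k|\le e$. These minima are nondegenerate. Indeed, if $j$ is obtained from $k$ by raising only the $i$-th entry, then the gradient of $\binom\theta j$ at $k$ is a nonzero multiple of the $i$-th unit vector. Every polynomial close to $f_0$ therefore has exactly one critical point near each grid point, and its global minimizers are among these.

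Choose $f_1$ very close to $f_0$ with $\Delta\ne0$, and call these critical points $\theta^0,\dots,\theta^\ell$. Like the grid, they admit Lagrange polynomials $\Lambda_i$ of degree $e$, whose coefficients stay bounded as $f_1\to f_0$. Put

$$\gamma(t)=f_1+\sum_{i=1}^\ell\big(t_i+f_1(\theta^0)-f_1(\theta^i)\big)\,(3\Lambda_i^2-2\Lambda_i^3).$$

The image of $\gamma$ contains $f_1$. For small $t$, the polynomial $\gamma(t)$ is close to $f_0$, and every $\theta^i$ is still critical. Its value at $\theta^i$ exceeds its value at $\theta^0$ by $t_i$. □

### *4.2. The bound*

For $a=0$, the next proof reduces to the fact that an orthant in $\mathbb R^\ell$ cannot be described by fewer than $\ell$ inequalities. This goes back to Rabin [17]. Counting signs as characters is the method of fans in real algebra [18].

**Theorem 4.1:** *Suppose that Problem 1 has a corner of order $\ell$. If a polynomial DOE of degree $D$ with $a$ auxiliary states solves it exponentially, then*

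$$n+a\log_2(2D)\ \ge\ \ell . \tag{11}$$

***Proof:*** Let $\Delta$ describe the exceptional data of the DOE, and take $\gamma$ and $\theta^0$ from Definition 4.1. Let $\mathcal N(t)$ be the number of exponentially stable equilibria of $V(\cdot\,;\gamma(t))$ whose $\theta$-part is $\theta^0$. For generic small $t$,

$$\mathcal N(t)>0\iff t_1,\dots,t_\ell>0 . \tag{12}$$

Indeed, if all $t_i>0$, then Definition 2.2 supplies such an equilibrium. Otherwise such an equilibrium would attract an open set to a non-optimal point.

We now write $\mathcal N$ as a short sum of signs. Put $m=n+a$, and let $H_1,\dots,H_m$ be the Hurwitz determinants of the characteristic polynomial of $V_z$. They are polynomials in $(z,t)$, and $\det V_z$ divides $H_m$. An equilibrium is exponentially stable exactly when its Jacobian is Hurwitz [19], that is, when all $H_i>0$. Let

$$W_t=\{z=(\theta^0,\xi)\in\mathbb C^m:\ V(z;\gamma(t))=0,\ H_1\cdots H_m\ne0\}.$$

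At each point of $W_t$ the matrix $V_\xi$ has rank $a$. These points are therefore isolated solutions of equations of degree at most $D$ in the $a$ unknowns $\xi$. By Bézout's inequality there are at most $D^a$ of them. Moreover,

$$2^m\mathcal N(t)=\sum_{z\in W_t\cap\mathbb R^m}\ \prod_{i=1}^m\big(1+\operatorname{sgn}H_i\big)=\sum_{I\subset\{1,\dots,m\}}\ \sum_{z\in W_t\cap\mathbb R^m}\operatorname{sgn}\prod_{i\in I}H_i .$$

By Lemmas 2.2 and 2.3, each inner sum is generically the signature of a symmetric matrix over $\mathbb R(t)$ of size at most $D^a$. Diagonalize each matrix by congruence over $\mathbb R(t)$, and replace each diagonal entry by the product of its numerator and denominator. We obtain nonzero polynomials $P_1,\dots,P_M$ such that, for generic $t$,

$$2^m\mathcal N(t)=\sum_{j=1}^M\operatorname{sgn}P_j(t),\qquad M\le2^mD^a . \tag{13}$$

Choose rationally independent numbers $k_1,\dots,k_\ell>0$. For $\sigma\in\{-1,1\}^\ell$ put $t_i=\sigma_i\varepsilon^{k_i}$. As $\varepsilon\to0^+$, each nonzero polynomial is dominated by a single monomial. So for small $\varepsilon$ all $2^\ell$ points are generic in the sense of (12) and (13). Also, each $\operatorname{sgn}P_j$ has the form $\pm\prod_{i\in I_j}\sigma_i$.

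By (12), the left side of (13) is a positive multiple of

$$\prod_{i=1}^\ell(1+\sigma_i)=\sum_{I\subset\{1,\dots,\ell\}}\prod_{i\in I}\sigma_i .$$

The $2^\ell$ functions $\prod_{i\in I}\sigma_i$ are linearly independent, so each must occur on the right side of (13). Hence $2^{n+a}D^a\ge M\ge2^\ell$. □

Thus the auxiliary state in Theorem 3.2 is necessary for projections with $r>n$ and for linear programs with $r>2n$. It is also necessary for unconstrained problems of even degree $d\ge6$, in every dimension.

**Remark 4.1:** For $a=0$, the bound $n\ge\ell$ holds for every $V$ that is real analytic in $(\theta,c)$. In that case $V(\theta^0;\gamma(t))$ vanishes on an open set, hence identically. So $2^n\mathcal N=\prod_i(1+\operatorname{sgn}H_i)$ wherever no $H_i$ vanishes. A nonzero convergent power series also has a dominant monomial, and the last step of the proof applies. The active-set switching in [6] therefore cannot be replaced by any analytic formula that keeps both the dimension and the exponential rate.

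### *4.3. Discussion*

Two restrictions remain to be explained: the exceptional initial states, and the condition $n\ge2$ in Theorem 3.1. A corner of order $\ell\ge1$ gives a corner of order one, by fixing small generic $t_2,\dots,t_\ell>0$.

**Proposition 4.2:** *Suppose that Problem 1 has a corner of order one. Then no polynomial DOE, with any number of auxiliary states, satisfies Definition 2.2 with "every initial state" in place of "almost every initial state".*

***Proof:*** Suppose that one does. Disjoint open basins cover the connected state space, so there is only one basin, and hence only one equilibrium. Denote it by $z(t)$ for the data $\gamma(t)$, with $t\ne0$ small.

The function $z(t)$ is semialgebraic. For small $t>0$ it has a Puiseux expansion $z(t)=\zeta(t^{1/k})$, where $\zeta$ is a convergent real Laurent series. Take $k$ minimal. The $\theta$-part of $\zeta$ is the constant $\theta^0$, and the identity $V(\zeta(u);\gamma(u^k))=0$ extends to small $u<0$.

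If $k$ is even, uniqueness gives $\zeta(-u)=\zeta(u)$, contrary to the minimality of $k$. If $k$ is odd, then $z(t)$ has $\theta$-part $\theta^0$ for small $t<0$, where $\theta^0$ is not optimal. □

**Remark 4.2:** For $n=1$ and $r\ge2$, no rational DOE without auxiliary states solves the linear program. In lowest terms, $V$ has no real pole for generic solvable data. Along a corner of order one, $V(\theta^0;\gamma(t))$ is rational and vanishes for small $t>0$. So $\theta^0$ is also an equilibrium for small $t<0$, and it cuts off a half-line from the unique optimum.

## 5. Explicit DOE for smooth problems

If a local minimizer is enough, elimination can be avoided. In this section $f,g,h$ are arbitrary $C^4$ functions, and the DOE uses only their derivatives at the current point.

**Assumption 5.1:** The feasible region is nonempty and lies in a known open cube $(-K,K)^n$. At each feasible point the active gradients are linearly independent. At each KKT point strict complementarity holds and the reduced Hessian of the Lagrangian is nonsingular.

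These are the usual generic nondegeneracy conditions. Nothing is assumed at infeasible points.

Substitute $\theta_i=K\sin2\pi\varphi_i$, which is a local diffeomorphism at feasible points. We may then regard the problem as posed on $\mathbb T^n$. All derivatives below are taken in $\varphi$.

### *5.1. Local field and acceptance test*

Let $C$ be the Jacobian of $(h,g)$, and define

$$M=CC^{\mathrm T}-\operatorname{diag}(0,g),\quad\Gamma=\det M,\quad\pi=M^{-1}\big((h,0)-Cf_\varphi\big),\quad F=\Gamma\,(f_\varphi+C^{\mathrm T}\pi). \tag{14}$$

On the feasible region, $-F/\Gamma$ is essentially the field of [4, 5]. Both $\Gamma\pi$ and $F$ extend to $C^3$ functions on $\mathbb T^n$. Write $\pi_i$ for the entry of $\pi$ belonging to $g_i$. Where $\Gamma\ne0$,

$$CF/\Gamma=(h,\ \pi_1g_1,\dots,\pi_rg_r). \tag{15}$$

Let $q_j$ run through $\Gamma$, the $r$ functions $\Gamma(\pi_i-g_i)$, and the $n$ non-leading coefficients of the polynomial $\det(xI+F_\varphi)$. With $q^\pm=\max(\pm q,0)$, define the $C^2$ function

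$$\chi=\tanh\Big(\prod_j(q_j^+)^3-\sum_j(q_j^-)^3-\|h\|^2-\sum_i(g_i^+)^3\Big). \tag{16}$$

**Lemma 5.1:** *At each local minimizer, $F=0$, $\det F_\varphi>0$ and $\chi>0$. At every other zero of $F$, $\chi<0$.*

***Proof:*** At feasible points $M$ is positive definite. Hence $\Gamma\le0$ implies infeasibility, and then $\chi<0$.

Suppose that $F=0$ and $\Gamma>0$. By (15), $h=0$ and $\pi_ig_i=0$ for all $i$. If some $\pi_i-g_i<0$, then $\chi<0$. Otherwise the point is a KKT point.

Conversely, at a KKT point the multiplier solves the linear system defining $\pi$, so $F=0$. Strict complementarity gives $\pi_i-g_i>0$ for all $i$. It remains to examine $P=F_\varphi/\Gamma$ at such a point.

Let $C_i$ be the row of $C$ belonging to $g_i$. Differentiating (15) gives $h_\varphi P=h_\varphi$, and $C_iP=\pi_iC_i$ for active $i$. So $P$ preserves the tangent space $T$ of the active constraints, and its eigenvalues on the quotient by $T$ are positive.

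For inactive $i$, the same differentiation gives $C_iP=g_i(\pi_i)_\varphi$. Also $P=\mathcal H+C^{\mathrm T}\pi_\varphi$, where $\mathcal H$ is the Hessian of the Lagrangian. Therefore, for $u,v\in T$,

$$u^{\mathrm T}\Big(I+\sum_{g_i<0}\frac{C_i^{\mathrm T}C_i}{|g_i|}\Big)Pv=u^{\mathrm T}\mathcal Hv .$$

Thus the eigenvalues of $P$ on $T$ are real and have the signs of those of the reduced Hessian.

At a local minimizer all eigenvalues are positive. Then all $q_j>0$, and $\chi>0$. At any other KKT point one eigenvalue is negative. Then $\det(xI+F_\varphi)$ has a positive root, so it has a negative coefficient, and $\chi<0$. □

### *5.2. The equation and its convergence*

Put $G(\varphi,u)=(F(\varphi),\,u-\chi(\varphi))$, and let $s_n$ be the area of the unit sphere in $\mathbb R^{n+1}$. Define

$$(Y_1,Y_2)=-\frac{\operatorname{adj}(DG)\,G}{s_n\|G\|^{n+1}}\in\mathbb R^n\times\mathbb R .$$

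This is Branin's field [9], normalized as in Kronecker's integral for the degree. It is divergence-free where $G\ne0$. Its inward flux at a zero with $\det DG>0$ equals one.

Let $S(\xi)=1/(1+e^{-\xi})$, and fix $\Omega\in\mathbb R^n$ with rationally independent entries. With $G$ and $Y$ evaluated at $(\varphi,S(\xi))$, the DOE is

$$\dot\varphi=\|G\|^{n+1}\big(S'(\xi)Y_1+\xi\,\Omega\big),\qquad\dot\xi=\|G\|^{n+1}\Big(Y_2+\frac{S(\xi)-2}{4}\Big). \tag{17}$$

Its right side extends to a $C^1$ field on $\mathbb T^n\times\mathbb R$.

**Theorem 5.1:** *Under Assumption 5.1, every forward solution of (17) is bounded. For almost every initial state, $\theta(\tau)$ converges exponentially to a strict local minimizer of the NLP.*

***Proof:*** By Lemma 5.1, the zeros of $G$ with $u\ge0$ correspond to the local minimizers on $\mathbb T^n$. They have $0<u<1$ and $\det DG=\det F_\varphi>0$. They form a compact discrete set. Their number $\nu$ is therefore finite, and $\nu\ge1$ because a global minimizer exists. At the corresponding equilibria of (17), the Jacobian is $-S'(\xi)\det F_\varphi/s_n$ times the identity.

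Let $w$ be the field (17) divided by $\|G\|^{n+1}$. Its divergence is $S'/4>0$. By Lemma 2.1, it remains to prove boundedness.

Let $\bar Y(u)$ be the mean of $Y_2(\cdot,u)$ over $\mathbb T^n$. By the divergence theorem, $\bar Y$ is constant for $u\ge1$. Since $Y=O(u^{-n})$ as $u\to\infty$, this constant is zero. The divergence theorem on $0\le u\le1$ then gives $\bar Y(0)=\nu$.

For $u=0,1$, approximate $Y_2(\cdot,u)-\bar Y(u)$ uniformly by a trigonometric polynomial of mean zero. Since the entries of $\Omega$ are rationally independent, there is a trigonometric polynomial $U_u$ with

$$\big|Y_2(\cdot,u)-\bar Y(u)+\Omega\cdot\nabla U_u\big|\le1/8 .$$

The field $Y$ is bounded near $u=0$ and $u=1$. Hence, along $w$ and uniformly in $\varphi$,

$$\frac{\mathrm d}{\mathrm d\tau}\Big(\xi+\frac{U_1}{\xi}\Big)\le-\frac14+\frac18+o(1)\quad(\xi\to+\infty),$$

$$\frac{\mathrm d}{\mathrm d\tau}\Big(\xi+\frac{U_0}{\xi}\Big)\ge\nu-\frac12-\frac18+o(1)\quad(\xi\to-\infty).$$

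The first derivative is negative for large $\xi$, and the second is positive for large $-\xi$. So $\xi$ stays bounded. □

The test (16) is not analytic, so Theorem 4.1 does not restrict the size of this equation.

## 6. Examples

**Example 6.1:** Consider the double-well family

$$\min\ \tfrac14\theta_1^4+\tfrac12c_1\theta_1^2+c_2\theta_1+\theta_2^2 .$$

Take $p=x^3+c_1x+c_2$. At a real root $\alpha$,

$$f(\alpha+t,0)-f(\alpha,0)=\tfrac14t^2\big((t+2\alpha)^2+2(\alpha^2+c_1)\big).$$

Assume that $c_2(4c_1^3+27c_2^2)\ne0$. Then the roots are simple, $\alpha^2+c_1\ne0$, and the global minimizer is the root with $\alpha^2+c_1>0$. The construction of Theorem 3.1 gives

$$b_1=3x^2+c_1,\qquad b_2=c_1x^2-3c_2x+c_1^2,$$

where $b_2$ is the remainder of $(x^2+c_1)p'$ modulo $p$. With $p$ and $b_l$ evaluated at $\theta_1$, the DOE is

$$\dot\theta=\begin{bmatrix}\theta_2\\-pp'\end{bmatrix}+(p^2+\theta_2^2)\left(\sum_{l=1}^2\frac1{p^2+\theta_2^2b_l^2}\begin{bmatrix}-pb_l\\\theta_2(pb_l'-p'b_l)\end{bmatrix}+\begin{bmatrix}-\theta_2\\\theta_1\end{bmatrix}+\frac{\theta}{1+\|\theta\|^2}\right).$$

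The global minimizer has charge two, and any other critical point has charge zero. Almost every solution therefore ends in the deeper well, however small the difference in depth.

**Example 6.2:** We show that (11) is sharp for linear programs, both for one auxiliary state and for bounded degree.

*One auxiliary state.* For each set $B$ of $n$ rows, consider the solutions $(\theta,v)$ of

$$A_B\theta=b_B,\qquad u+\sum_{i\in B}v_i^2A_i^{\mathrm T}=0,\qquad v_i^2=b_i-A_i\theta\quad(i\notin B).$$

For generic data there are at most $\binom rn2^r$ solutions in all. Real solutions occur exactly for the optimal basis. By Proposition 3.1 and Theorem 4.1, the least degree $D$ of an exponential solver with one auxiliary state satisfies

$$2^{r-2n-1}\le D\le\binom rn2^{r+3}.$$

For fixed $n$, this gives $\log_2D=r+O(\log r)$.

*Bounded degree.* Consider the cubic equation

$$\dot\theta=-u-\sum_{i=1}^r\xi_i^2A_i^{\mathrm T},\qquad\dot\xi_i=\xi_i\big(A_i(\theta+\dot\theta)-b_i\big),$$

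a variant of the smooth saddle-point field of [20]. For generic solvable data there is a unique optimal basis $B$. The multiplier $\hat\pi$ is positive exactly on $B$, and the slack $\hat s=b-A\hat\theta$ is positive exactly off $B$. On the invariant set where $\xi_i\ne0$ for all $i\in B$, the function

$$E=\tfrac12\|\theta-\hat\theta\|^2+\tfrac12\|\xi\|^2-\sum_{i\in B}\hat\pi_i\ln|\xi_i|$$

has compact sublevel sets and satisfies $\dot E=-\|\dot\theta\|^2-\sum_i\hat s_i\xi_i^2$. LaSalle's principle gives $\theta\to\hat\theta$ and $\xi_i^2\to\hat\pi_i$.

The linearization at each limit splits into $\dot\xi_i=-\hat s_i\xi_i$ for $i\notin B$ and $\ddot y=-2A_B^{\mathrm T}\operatorname{diag}(\hat\pi_B)A_B\,(y+\dot y)$, where $y=\theta-\hat\theta$. It is Hurwitz. The least number $a$ of auxiliary states of a cubic exponential solver thus satisfies

$$\frac{r-2n}{\log_26}\le a\le r .$$

## 7. Concluding remarks

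A generic polynomial program in at least two variables can be transformed to an IVP of the same dimension whose solution tends to the global optimum from almost every initial guess. A single rational formula serves the whole family, and it contains no comparisons or restarts.

Three properties are natural to ask of such a formula: no auxiliary states, a polynomial right side, and an exponential rate. Theorems 3.1 and 3.2 show that any two can be had together. Theorem 4.1 shows that all three cannot, already for linear programs. It also shows that the slack or multiplier states of low-degree DOEs are necessary up to a constant factor when $r$ is large compared with $n$.

We give no bound on the duration of the transient. Two further questions remain open. One is whether (11) is sharp between the two cases of Example 6.2. The other is whether the auxiliary state in Theorem 5.1 can be removed in high dimension.
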